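# Problem-Dependent Regret Bounds in Reinforcement Learning without Knowledge of Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for finite horizon tabular MDPs come in two versions. One assumes that the model is the same at every timestep. The other does not, and is larger by $\sqrt H$. The algorithm must be told which version applies, and we determine what this information is worth. No algorithm is minimax optimal in both cases. Nevertheless, one algorithm keeps the bound $\tilde O(\sqrt{\mathbb Q^*SAT})$ of Zanette and Brunskill on stationary MDPs, where $\mathbb Q^*$ is the largest per-step variance, while remaining minimax optimal over time-dependent MDPs. More generally, we find the optimal trade-off between the two regrets as a function of $\mathbb Q^*$ and the maximum return, up to logarithmic factors and lower order terms.

## 1 Introduction

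A problem-dependent regret bound is most useful when the agent need not be told that the problem is easy. The algorithm EULER of Zanette and Brunskill (2019) is a leading example. With $S$ states, $A$ actions, horizon $H$ and $T$ steps, the dominant term of its regret is the smaller of
$$\sqrt{\mathbb Q^*SAT}\qquad\text{and}\qquad\sqrt{\mathcal G^2SAT/H}.$$
Here $\mathbb Q^*$ is the largest one-step variance of the reward and optimal value, and $\mathcal G$ is the largest return. EULER knows neither.

EULER does use one piece of domain knowledge. It assumes that the MDP is *stationary*, so that a sample collected at one timestep is valid at every other. If the assumption is wrong, its regret can be linear. An agent that never pools samples across timesteps is safe, but its bound is larger by $\sqrt H$. **Which of EULER's guarantees survive when the agent does not know whether the MDP is stationary?** To our knowledge this question has not been studied.

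Generic model selection only moves the factor $\sqrt H$ from one case to the other. We show that this loss is unavoidable for the $\mathcal G$ bound and avoidable for the $\mathbb Q^*$ bound. More precisely, this work

- gives an algorithm that keeps the $\mathbb Q^*$ bound on stationary MDPs and is minimax optimal over general MDPs, without knowing $\mathbb Q^*$, $\mathcal G$ or which case holds;
- improves on black-box model selection by up to a factor of order $H$ in the product of the two regrets;
- proves a matching lower bound on that product, including an unexpected dependence on the number of actions; and
- shows that horizon-free regret is incompatible with minimax regret over time-dependent MDPs.

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the results, and Sections 5 and 6 draw consequences. Earlier work is discussed in Section 7. The appendices contain the full proofs.

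## 2 Preliminaries and Definitions

The agent plays $K$ episodes of length $H$ from a fixed state $s_1$, and $T=KH$. A *cell* is a triple $i=(t,s,a)$, and there are $D=SAH$ cells. In cell $i$ the agent observes a reward $R_i\in[0,1]$ with mean $r_i$ and, independently, a next state $s'\sim p_i$. The MDP is *stationary* if these laws do not depend on $t$. They never change from one episode to the next.

Let $V^*_t$ be the optimal value function, $v^*=V_1^*(s_1)$, and $\pi^*$ a deterministic policy that is optimal everywhere. Let $w^\pi(i)$ be the probability that $\pi$ visits $i$. Set $\mathrm{gap}_i=V_t^*(s)-r_i-p_i^\top V^*_{t+1}$, so that $\pi$ loses $\mathrm{gap}(\pi)=\sum_iw^\pi(i)\,\mathrm{gap}_i$ per episode. The *regret* is $Kv^*$ minus the expected total reward.

Let $\mathcal G\le H$ bound almost surely the return from any state and timestep under any policy. Define
$$\sigma_i^2=\operatorname{Var}R_i+\operatorname{Var}_{p_i}V^*_{t+1},\qquad \mathbb Q^*=\max_i\sigma_i^2,\qquad \mathbb V=\min\{H\mathbb Q^*,\mathcal G^2\}.$$
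Then $\mathbb Q^*\le\mathbb V\le H\mathbb Q^*$. The trade-off will be governed by
$$\psi=\min\Big\{\sqrt{\mathbb Q^*\mathbb V},\ \ \mathbb Q^*+\frac{\mathbb V}{A}\Big\}.\tag{1}$$
The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log(SAHK)$. We write $\operatorname{sd}$ for standard deviation and set $0/0=0$.

We use one result from the RL literature.

**Fact** (Zanette and Brunskill, 2019, Theorem 1). *On a stationary MDP, with probability at least $1-1/T$, the gaps of the first $K$ policies of EULER sum to $\tilde O\big(\sqrt{\mathbb VSAK}+S^{3/2}AH^2(\sqrt S+\sqrt H)\big)$.*

We also use the diagonal case of the Kiefer–Wolfowitz theorem.

**Lemma 1 (Optimal Design).** *Every finite $\mathcal X\subset\mathbb R^d_{\ge0}$ has a convex combination $\bar x$ of at most $d+1$ points such that $\sum_cx(c)/\bar x(c)\le d$ for all $x\in\mathcal X$.*

*Proof.* Maximize $\sum_c\log\bar x(c)$ over the convex hull, omitting coordinates that vanish on $\mathcal X$. Use first-order optimality and Carathéodory's theorem. ∎

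## 3 PASCAL

The algorithm, *Pooling with Audits by Spot Checks And coLlisions*, eliminates policies in phases. It estimates their values as if the MDP were stationary, and tests the estimate before using it. Once the remaining policies are good enough to serve as a fallback, it hands control to EULER.

The inputs are $K$ and a tolerance $W\ge0$, the extra regret accepted on time-dependent MDPs. The default is $W=0$. Let $L=\lceil c_0\log(2SAHK)\rceil$ for a large absolute constant $c_0$. Let $\Pi_{-1}=\Pi_0$ be the set of all deterministic policies. Phase $j=0,1,\dots$ uses
$$\epsilon=\epsilon_j=2^{-j}H,\qquad \eta=\frac{\epsilon}{DHL},\qquad \varphi=DH\epsilon .$$
Each step uses fresh episodes, and play ends after $K$ episodes.

**Step 1: Survey.** Keep for each cell a count $n_i$, empirical estimates $\hat r_i,\hat p_i$, and $u_i=\min\{2,SL/n_i\}$. Unvisited cells get arbitrary valid estimates. Let $\hat w^\pi$ be the visit probabilities under $\hat p$. Repeatedly play the policy in $\Pi_{j-1}$ that maximizes $\hat U(\pi)=\sum_i\hat w^\pi(i)u_i$, until the maximum is at most $\eta/(24H^6)$. Then freeze these quantities and, with $\underline V_{H+1}=0$, compute
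$$\underline V_t(s)=\max_a\big(\hat r_i+\hat p_i^\top\underline V_{t+1}-H\sqrt{u_i}\big)_+,\qquad \hat\sigma_i=\widehat{\operatorname{sd}}(R_i)+\operatorname{sd}_{\hat p_i}(\underline V_{t+1})+H\sqrt{u_i},$$
$$\hat q=\varphi+\max_{\pi\in\Pi_j,\,t}\sum_{s,a}\hat w^\pi(i)\hat\sigma_i^2,\qquad \hat{\mathbb V}=\varphi+\max_{\pi\in\Pi_j}\sum_i\hat w^\pi(i)\hat\sigma_i^2 .$$

**Step 2: Stopping.** If $\epsilon\le\max\{W/K,\ (\hat{\mathbb V}D/K)^{1/2}\}$, go to Step 6. Otherwise set
$$\chi=\sqrt{\hat q\hat{\mathbb V}},\qquad\hat\psi=\min\{\chi,\ \hat q+\hat{\mathbb V}/A\},\qquad N=\lceil L^5D\hat\psi/\epsilon^2\rceil .$$

**Step 3: Pooled estimate.** Apply Lemma 1 three times: to $\{\hat w^\pi:\pi\in\Pi_j\}$, to their sums over $a$, and to their sums over $t$. Averaging the three mixtures gives a convex combination $\mu$ of the $\hat w^\pi$ such that, for all $\pi\in\Pi_j$,
$$\sum_i\frac{\hat w^\pi(i)}{\mu(i)}\le3D,\qquad\sum_i\frac{\hat w^\pi(i)}{\mu(t,s)}\le3SH,\qquad\sum_i\frac{\hat w^\pi(i)}{\mu(s,a)}\le3SA.\tag{2}$$
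Here $\mu(t,s)$ and $\mu(s,a)$ are marginal sums. The randomized policy $\pi_\mu(a\mid t,s)=\mu(i)/\mu(t,s)$, arbitrary where $\mu(t,s)=0$, satisfies $\hat w^{\pi_\mu}=\mu$. Call $i$ *relevant* if $\mu(i)\ge16\eta$.

Let $\theta_i$ be the mean of $Y_i=R_i+\underline V_{t+1}(s')\in[0,H]$. Play $\pi_\mu$ for $N$ episodes. Let $\hat\theta_i$ be the average of $R+\underline V_{t+1}(s')$ over the visits to $(s,a)$ at **all** timesteps, or $0$ if there are none. Define the radii
$$\rho_i(n)=\hat\sigma_i\sqrt{L/n}+HL/n,\qquad b_i=\rho_i\big(N\mu(s,a)\big).$$

**Step 4: Audit.** Draw two i.i.d. sequences of deterministic policies. In each sequence, play the $l$-th policy $\pi_l$ for a *batch* of $\lceil N/l\rceil$ episodes.

- *Spot checks*, for $l\le N$. Draw all actions $\pi_l(t,s)\sim\pi_\mu(\cdot\mid t,s)$ independently.
- *Collision checks*, for $l\le4DL$. Draw $\pi_l\sim\lambda$. To build $\lambda$, apply Lemma 1 to the vectors $(\hat w^\pi(i)^2)_i$, $\pi\in\Pi_j$, and average the resulting distribution with the uniform distribution on its support.

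Two tests can raise an alarm.

- *Cell test*, in every batch. Raise an alarm if a relevant cell has $k\ge1$ samples of $Y_i$ whose mean differs from $\hat\theta_i$ by more than $b_i+\rho_i(k)$.
- *Collision test*, in each collision batch, with policy $\pi$ and size $n$. Let $\Lambda$ be the set of relevant cells with $\hat w^\pi(i)\ge16\eta$ and $H^{1/4}b_i\le\rho_i(n\hat w^\pi(i))$. Let $\bar Y_i,\bar Y_i'$ be the means of the first two blocks of $\lfloor n\hat w^\pi(i)/8\rfloor$ samples of $Y_i$. Raise an alarm if these samples all exist and
$$Z:=\sum_{i\in\Lambda}\hat w^\pi(i)^2(\bar Y_i-\hat\theta_i)(\bar Y'_i-\hat\theta_i)>\chi L^3/n .$$

**Step 5: Elimination.** After an alarm, play $\pi_\mu$ for $N'=\lceil L^5D\hat{\mathbb V}/\epsilon^2\rceil$ episodes and recompute each $\hat\theta_i$ from the samples of cell $i$ alone. In either case, set
$$\hat v(\pi)=\underline V_1(s_1)+\sum_i\hat w^\pi(i)\big(\hat\theta_i-\underline V_t(s)\big),\qquad\hat v=\max_{\pi\in\Pi_j}\hat v(\pi),$$
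and start the next phase with $\Pi_{j+1}=\{\pi\in\Pi_j:\hat v(\pi)\ge\hat v-3\epsilon/4\}$.

**Step 6: Exploitation.** Take the latest $\hat v$, or $0$ if $j=0$. Run EULER until its returns $G_k$ satisfy $\sum_k(\hat v-G_k)>2K\epsilon$. From then on play any policy in $\Pi_j$.

PASCAL enumerates policies, so it is not computationally efficient.

## 4 Main Result

Write $P=S^3A^2H^{11}$ for the lower order term, which we have not optimized.

**Theorem 1 (Regret of PASCAL).** *For every $W\ge0$, the regret on any MDP is*
$$\tilde O\big(W+\sqrt{\mathbb VSAT}+P\big),$$
*and the regret on any stationary MDP is*
$$\tilde O\Big(\sqrt{\mathbb VSAK}+\min\Big\{\sqrt{\mathbb Q^*SAT},\ \frac{\psi\,SAT}{W}\Big\}+P\Big).$$
*For $W=0$ the minimum is its first entry.*

Since $\mathbb VK\le\mathbb Q^*T$, the default tolerance gives the following.

**Corollary 1 (No Domain Knowledge).** *With $W=0$, the regret is $\tilde O(\sqrt{\mathbb Q^*SAT}+P)$ on stationary MDPs and $\tilde O(\sqrt{\mathbb VSAT}+P)$ on all MDPs.*

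The second leading term is at most $H\sqrt{SAT}$, the minimax rate for time-dependent MDPs (Domingues et al., 2021). The table compares leading terms.

| Method | Stationary MDP | General MDP |
|---|---|---|
| Told which case holds | $\sqrt{\mathbb VSAT/H}$ | $\sqrt{\mathbb VSAT}$ |
| Never pool (Zhang et al., 2024) | $\sqrt{\mathbb VSAT}$ | $\sqrt{\mathbb VSAT}$ |
| Regret balancing, $\mathbb V$ known (Pacchiano et al., 2020) | $\sqrt{\mathbb VSAT/H}$ | $\sqrt{H\mathbb VSAT}$ |
| PASCAL, $W=0$ | $\sqrt{\mathbb Q^*SAT}$ | $\sqrt{\mathbb VSAT}$ |

Whenever the $\mathbb Q^*$ bound is the better of EULER's two bounds, $\mathbb V=H\mathbb Q^*$ and the last row equals the first.

For the lower bound, let $\mathcal M(q,g)$ be the class of MDPs with $\mathbb Q^*\le q$ and $\mathcal G\le g$. Evaluate $\mathbb V$ and $\psi$ at $(q,g)$.

**Theorem 2 (Lower Bound).** *Let $S\ge8$, $A\ge2$, $H\ge8\log_2S$, $0<q\le g^2\le H^2$ and $0<B\le W\le10^{-4}\sqrt q\,K/H$. Suppose an algorithm, which may know $q$ and $g$, has regret at most $W$ on $\mathcal M(q,g)$ and at most $B$ on its stationary members. Then*
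$$B\gtrsim\sqrt{\mathbb VSAK}+\frac{\psi\,SAT}{W}.$$

For every $W\ge\sqrt{\mathbb VSAT}$ in this range, the two theorems match up to logarithmic factors and the term $P$.

### 4.1 Sketch of the Theoretical Analysis

Learning an $\epsilon$-optimal policy without pooling takes about $D\mathbb V/\epsilon^2$ episodes. The main point of the proof is that *checking* a pooled estimate takes only $D\psi/\epsilon^2$. To see why, picture episodes with $m$ noisy steps of variance $q$ each, so that $\mathbb V=qm$. A hidden gain $\epsilon$ is spread along a path of $m$ cells.

**Collisions.** Learning each shift of size $\epsilon/m$ takes $qm^2/\epsilon^2$ runs of the path. A sum of squares detects that shifts are present with $\sqrt m$ times fewer runs. Over $D/m$ paths this costs $D\sqrt{q\mathbb V}/\epsilon^2$ episodes. The signal is quadratic in the visit probabilities, which is why $\lambda$ is a design for their squares.

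**Spot checks.** Finding one of the $m$ shifted cells is enough. The agent must reach every state at every timestep, but it need only examine a random fraction $1/\min\{m,A\}$ of the actions. This costs $D(q+\mathbb V/A)/\epsilon^2$ episodes.

**Why does $\mathbb Q^*$ appear?** Each audit episode costs about $\epsilon$, and the finest accuracy needed is $\epsilon=W/K$. The audit therefore costs $\psi SAT/W$. At $W=\sqrt{\mathbb VSAT}$, the factor $\sqrt{\mathbb V}$ in $\psi\le\sqrt{\mathbb Q^*\mathbb V}$ cancels and leaves $\sqrt{\mathbb Q^*SAT}$.

## 5 Horizon Dependence in Dominant Term

Take $q=g^2=H^2$. Theorem 2 gives $BW\gtrsim H^2SAT$. An algorithm that is minimax optimal over time-dependent MDPs therefore gains nothing from stationarity in the worst case. Conversely, the stationary minimax rate $\sqrt{HSAT}$ forces regret of order $H^{3/2}\sqrt{SAT}$ on some time-dependent MDP.

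Now take $q=g=1$, the setting of Jiang and Agarwal (2018), where EULER has the horizon-free leading term $\sqrt{SAK}$. Here $BW\gtrsim HSAK$. So any algorithm with the optimal time-dependent rate $\sqrt{HSAK}$ pays that same rate on some stationary MDP, up to logarithms.

## 6 Problem Dependent Bounds

The bounds that Zanette and Brunskill derive from a small $\mathbb Q^*$ keep their leading terms, by Corollary 1.

**Range of the value function.** If $V^*_{t+1}$ has range at most $\Phi$ over the successors of every cell, then $\mathbb Q^*\le1+\Phi^2$. The leading term on stationary MDPs is $(1+\Phi)\sqrt{SAT}$.

**Deterministic domains.** Here $\mathbb Q^*=\mathbb V=0$, so the regret is polylogarithmic in $T$ whether or not the MDP is stationary.

**Contextual bandits.** If the next state does not depend on the current state and action, then $\Phi\le1$. The leading term is $\sqrt{SAT}$ in the stationary case and $\sqrt{HSAT}$ otherwise.

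## 7 Related Literature

Sharp bounds have been developed separately for the two models. For stationary MDPs see Azar et al. (2017), Zanette and Brunskill (2019) and Zhang et al. (2021). For time-dependent MDPs see Domingues et al. (2021), Zhang et al. (2024) and Zamir et al. (2026). In each of these works the model is chosen in advance. Changes *between* episodes, as in Wei and Luo (2021), are a different problem.

The quantity $\mathbb Q^*$ goes back to the environmental norm of Maillard et al. (2014). Zhou et al. (2023) replaced it by total variances, which give tighter bounds when the model is known to be stationary. Theorem 2 shows that the per-step variance matters again when it is not.

The closest work, and the ideas we borrow, fall into three groups.

- **Model selection.** Corralling (Agarwal et al., 2017) and regret balancing (Pacchiano et al., 2020; Cutkosky et al., 2021) combine algorithms as black boxes. Their guarantees here give at best $BW\approx\mathbb VSAT$, where we obtain $\psi SAT$. Step 6 is a misspecification test of their kind. Foster et al. (2019) used the fact that testing can be faster than learning for model selection in linear contextual bandits.
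- **Pareto frontiers.** Product lower bounds are due to Lattimore (2015) for bandits and Marinov and Zimmert (2021) for contextual bandits. Our hard MDP adapts the waiting state and tree of Domingues et al. (2021). Case (b) of Appendix E, which suffices for Section 5, is a direct combination of these ideas. Case (a) needs a random-sign argument in the style of Ingster and Suslina (2003) that remains valid under adaptive sampling.
- **Tools.** Policy elimination with optimal design appears in Wagenmaker and Jamieson (2022), and reference value functions in Zhang et al. (2020). Collision statistics are standard in distribution testing. The batch sizes $N/l$ are a form of Levin's work investment strategy; see Goldreich (2017) for both.

## 8 Future Work and Conclusion

Of EULER's two guarantees, the $\mathbb Q^*$ bound does not require knowledge of stationarity and the $\mathcal G$ bound does. The quantity $\psi$ gives the price in between.

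Our upper bound is statistical only. It holds in expectation, assumes a fixed initial state and a known $K$, and has a much larger lower order term than EULER. We do not know whether it can be attained in polynomial time or with adversarial initial states.

## References

- Agarwal, Luo, Neyshabur, Schapire. Corralling a band of bandit algorithms. COLT 2017.
- Azar, Osband, Munos. Minimax regret bounds for reinforcement learning. ICML 2017.
- Cutkosky, Dann, Das, Gentile, Pacchiano, Purohit. Dynamic balancing for model selection in bandits and RL. ICML 2021.
- Domingues, Ménard, Kaufmann, Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT 2021.
- Foster, Krishnamurthy, Luo. Model selection for contextual bandits. NeurIPS 2019.
- Goldreich. *Introduction to Property Testing*. Cambridge, 2017.
- Ingster, Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
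- Jiang, Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. COLT 2018.
- Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015.
- Maillard, Mann, Mannor. "How hard is my MDP?" The distribution-norm to the rescue. NeurIPS 2014.
- Marinov, Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.
- Maurer, Pontil. Empirical Bernstein bounds and sample variance penalization. COLT 2009.
- Pacchiano, Dann, Gentile, Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- Wagenmaker, Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS 2022.
- Wei, Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT 2021.
- Zamir, Boone, Zurek, Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
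- Zanette, Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. ICML 2019.
- Zhang, Chen, Lee, Du. Settling the sample complexity of online reinforcement learning. COLT 2024.
- Zhang, Ji, Du. Is reinforcement learning more difficult than bandits? COLT 2021.
- Zhang, Zhou, Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.
- Zhou, Zhang, Du. Sharp variance-dependent bounds in reinforcement learning. ICML 2023.

## A Failure Events and their Probabilities

We analyze every step as if it ran to completion, which can only increase the regret. Since $\hat{\mathbb V}\ge\varphi$, a phase passes Step 2 only if $\epsilon>D^2H/K$. So there are $O(\log(2HK))$ phases, each of length polynomial in $SAHK$ (see Lemma 3 for the survey).

An event holds *with high probability* (w.h.p.) if it fails with probability $e^{-\Omega(L)}$ given the past. We use polynomially many such events. For large $c_0$ they hold jointly with probability at least $1-1/T$, so failures add $O(1)$ to the regret. Constants hidden by $\lesssim$ do not depend on $c_0$.

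Within a step or batch, we view the samples of each cell as read from its own independent i.i.d. sequence. The following hold w.h.p., for all sample sizes at once.

- **(F1)** In the survey, $\|\sqrt{\hat p_i}-\sqrt{p_i}\|_2$, $|\hat r_i-r_i|$ and $|\widehat{\operatorname{sd}}(R_i)-\operatorname{sd}(R_i)|$ are at most $\sqrt{u_i}$. These follow from the method of types, Hoeffding's inequality and Theorem 10 of Maurer and Pontil (2009), respectively.
- **(F2)** If $\operatorname{sd}(Y_i)\le\hat\sigma_i$, the mean of $n$ samples of $Y_i$ is within $\rho_i(16n)$ of $\theta_i$. This is Bernstein's inequality.
- **(F3)** A sum of adapted variables in $[0,M]$ differs from the sum $E$ of their conditional means by at most $(E+ML)/4$. In particular, it is at least $E/2$ if $E\ge ML$.

The phases will maintain the invariant
$$\{\pi:\mathrm{gap}(\pi)\le\epsilon_j\}\subseteq\Pi_j\subseteq\{\pi:\mathrm{gap}(\pi)\le2\epsilon_j\},\tag{3}$$
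where $\pi$ ranges over deterministic policies. It is trivial for $j\le0$. In Appendices B and C we fix a phase $j$ and assume (3) up to $j$.

## B The Survey

**Lemma 2 (Total Variance).** *Every policy has $\sum_iw^\pi(i)\sigma_i^2\le3\mathbb V$.*

*Proof.* The bound $H\mathbb Q^*$ is immediate. Rewards are nonnegative, so their variances contribute at most $\mathbb E\sum_tR_t^2\le\mathcal G^2$. Also $0\le p_i^\top V^*_{t+1}\le V_t^*(s)\le\mathcal G$. Writing $i_t$ for the cell visited at time $t$, the transition variances contribute at most
$$\mathbb E\sum_t\big[V_t^*(s_t)^2-(p_{i_t}^\top V^*_{t+1})^2\big]\le2\mathcal G\,\mathbb E\sum_t\big[V_t^*(s_t)-p_{i_t}^\top V^*_{t+1}\big]=2\mathcal Gv^*\le2\mathcal G^2.\qquad∎$$

**Lemma 3 (Survey).** *W.h.p.:*

1. *The survey lasts $O(H^8SDL^2/\eta)$ episodes.*
2. *For $\pi\in\Pi_j$ and for $\pi=\pi_\mu$, we have $\|\sqrt{w^\pi}-\sqrt{\hat w^\pi}\|_2^2\le\eta$.*
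3. *The error $\Delta=V^*-\underline V$ satisfies $\sum_t\mathbb E_\pi\Delta_t(s_t)^2\le\eta$ for all $\pi\in\Pi_j$.*
4. *$\operatorname{sd}(Y_i)\le\hat\sigma_i$, $\ \hat q\lesssim\mathbb Q^*+\varphi$ and $\ \hat{\mathbb V}\lesssim\mathbb V+\varphi$.*

*Proof.* Fix a Markov policy and a moment during the survey, and let $U=\sum_iw(i)u_i$. Let $d_t$ be the $\ell_2$ distance between $\sqrt w$ and $\sqrt{\hat w}$ on the cells of timestep $t$, so $d_1=0$. The triangle inequality, data processing for the Hellinger distance and (F1) give
$$d_{t+1}\le d_t+\Big(\sum_{s,a}\hat w(i)u_i\Big)^{1/2},$$
and the same holds with $w$ in place of $\hat w$. By Cauchy–Schwarz,
$$\|\sqrt w-\sqrt{\hat w}\|_2^2\le H^2\min\{U,\hat U\}.\tag{4}$$
Since $u_i\le2$, we have $|\sqrt U-\sqrt{\hat U}|\le\sqrt2\,\|\sqrt w-\sqrt{\hat w}\|_2$. Hence $U$ and $\hat U$ are within a factor $6H^2$ of each other.

*Part 1.* Every policy played has $U\ge\eta/(144H^8)$. Over polynomially many episodes, the values $u_i$ of the visited cells sum to $O(DSL^2)$, by a harmonic sum. By (F3), so do the values of $U$.

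*Part 2.* Combine (4) with the stopping rule. For $\pi_\mu$, use that $\hat U$ is linear in $\hat w$.

*Part 3.* By (F1), the empirical backup of any function with values in $[0,H-1]$ errs by at most $H\sqrt{u_i}$. Backward induction gives
$$0\le\Delta_t(s)\le2H\,\mathbb E_{\pi^*}\Big[\sum_{\tau\ge t}\sqrt{u_{i_\tau}}\ \Big|\ s_t=s\Big].$$
Let $\pi^{(t)}$ follow $\pi\in\Pi_j$ before time $t$ and $\pi^*$ from then on. Its gap is at most $\mathrm{gap}(\pi)\le\epsilon_{j-1}$, so $\pi^{(t)}\in\Pi_{j-1}$. Therefore $\mathbb E_\pi\Delta_t^2\le4H^3U(\pi^{(t)})\le\eta/H$.

*Part 4.* We have $\operatorname{sd}_p(V)=\min_c\|\sqrt p\,(V-c)\|_2$. So by (F1), replacing $p_i$ by $\hat p_i$ changes $\operatorname{sd}(\underline V_{t+1})$ by at most $(H-1)\sqrt{u_i}$. It follows that $\operatorname{sd}(Y_i)\le\hat\sigma_i$ and
$$\hat\sigma_i^2\lesssim\sigma_i^2+p_i^\top\Delta_{t+1}^2+H^2u_i .$$
Under $w^\pi$ the last two terms sum to $O(\eta)$. Finally $\hat w\le2w+2(\sqrt w-\sqrt{\hat w})^2$, $\hat\sigma_i\lesssim H$ and $H^2\eta\le\varphi$. Part 2 and Lemma 2 complete the proof. ∎

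Part 2 has two consequences. First, for $\pi\in\Pi_j\cup\{\pi_\mu\}$ and any set $C$ of cells, $|\sqrt{w^\pi(C)}-\sqrt{\hat w^\pi(C)}|\le\sqrt\eta$. Hence
$$\hat w^\pi(C)\ge16\eta\quad\Longrightarrow\quad w^\pi(C)\ge\hat w^\pi(C)/2.\tag{5}$$
Second, since $\mathrm{gap}_i\le H$,
$$\mathrm{gap}(\pi_\mu)\le2\sum_i\mu(i)\,\mathrm{gap}_i+2H\eta\le4\max_{\pi\in\Pi_j}\mathrm{gap}(\pi)+6H\eta\lesssim\epsilon.\tag{6}$$

## C The Audit

Let $\delta_i=\theta_i-\hat\theta_i\in[-H,H]$ be the error of the pooled estimate. It is fixed before the audit starts. The quantity to be certified is
$$\mathcal E=\max_{\pi\in\Pi_j}\sum_{i\text{ relevant}}\hat w^\pi(i)|\delta_i| .$$
The definitions give
$$\varphi\le\hat q\le\hat\psi\le\hat{\mathbb V}\le H\hat q,\qquad\hat{\mathbb V}\le\sqrt H\chi,\qquad N\ge L^5D^2H/\epsilon,\qquad N\eta\ge L^4D.\tag{7}$$
Let $\mu_i$ denote $\mu(i)$, $\mu(t,s)$ or $\mu(s,a)$, and correspondingly let $d$ be $D$, $SH$ or $SA$. By (2) and Cauchy–Schwarz, for $\pi\in\Pi_j$ and $n>0$,
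$$\sum_i\hat w^\pi(i)\rho_i(n\mu_i)\le\sqrt{3\hat{\mathbb V}dL/n}+3HdL/n.\tag{8}$$

### C.1 The Two Tests

**Lemma 4 (Tests).** *W.h.p. the following hold in every batch, with policy $\pi$ and size $n$.*

1. *If the cell test passes, every relevant cell has $|\delta_i|\le b_i+4\rho_i(nw^\pi(i))$.*
2. *In a collision batch, if the collision test passes then $\sum_{i\in\Lambda}\hat w^\pi(i)^2\delta_i^2\le3\chi L^3/n$.*
3. *If the MDP is stationary, no alarm is raised.*

*Proof. Part 1.* If $nw^\pi(i)<L$, the right side exceeds $H$. Otherwise (F3) gives at least $nw^\pi(i)/2$ samples. Apply (F2) and $\rho_i(k/2)\le2\rho_i(k)$.

*Part 2.* Here $n\ge N/(4DL)$, so (7) gives $n\eta\ge L^3/4$ and $H^2L/n\le\varphi/D$. By (5) and (F3), the required samples exist. For $i\in\Lambda$ put
$$x_i=\hat w^\pi(i)\delta_i,\qquad e_i=\hat w^\pi(i)\rho_i(n\hat w^\pi(i)).$$
Then $e_i^2\le(2L/n)(\hat w^\pi(i)\hat\sigma_i^2+\varphi/D)$, and therefore
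$$\max_ie_i^2\le\frac{2\hat qL}n,\qquad\sum_ie_i^2\le\frac{2\hat{\mathbb V}L}n,\qquad\Big(\sum_ie_i^4\Big)^{1/2}\le\frac{2\chi L}n.\tag{9}$$

Write $Z=\sum_i(x_i+\zeta_i)(x_i+\zeta_i')$. The block sizes are fixed before the batch, so the noise terms $\zeta_i,\zeta_i'$ are independent and centered. By (F2), they are at most $e_i$ in absolute value w.h.p.

Thus $Z-\|x\|^2$ is a sum of independent centered terms. Each is always $O(H^2)$, and w.h.p. at most $2|x_i|e_i+e_i^2$ in absolute value. Truncating at this level moves the mean by $O(DH^2)e^{-\Omega(L)}\le\chi/n$. Hoeffding's inequality and (9) then give, w.h.p.,
$$\big|Z-\|x\|^2\big|\le\sqrt L\Big(2\|x\|\max_ie_i+\Big(\sum_ie_i^4\Big)^{1/2}\Big)+\frac\chi n\le\frac{\|x\|^2}2+\frac{7\chi L^2}n.\tag{10}$$
Hence $Z\le\chi L^3/n$ implies $\|x\|^2\le3\chi L^3/n$.

*Part 3.* Under stationarity, the samples of $(s,a)$ from all timesteps are i.i.d. For relevant $i$, Step 3 collects at least $N\mu(s,a)/4$ of them, by (5), (7) and (F3). So $|\delta_i|\le b_i$ by (F2), and the cell test passes. On $\Lambda$ this gives $|x_i|\le H^{-1/4}e_i$, so $\|x\|^2\le2\chi L/n$ by (7) and (9). Now (10) gives $Z\le10\chi L^2/n<\chi L^3/n$. ∎

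The next two lemmas make no stationarity assumption.

### C.2 Collision Checks

**Lemma 5 (Power of the Collision Checks).** *If $\hat\psi=\chi$, then w.h.p. either an alarm is raised or $\mathcal E\lesssim\epsilon/\sqrt L$.*

*Proof.* Let $I$ be the set of relevant cells with $|\delta_i|>9H^{1/4}b_i$. By (7) we have $\sqrt H\,\hat{\mathbb V}SA\le\chi D$. So by (8), the other relevant cells contribute to $\mathcal E$ at most
$$9H^{1/4}\Big(\sqrt{3\hat{\mathbb V}SAL/N}+3DL/N\Big)\lesssim\epsilon/L .$$

Define
$$X(\pi)=\sum_{i\in I:\ \hat w^\pi(i)\ge16\eta}\hat w^\pi(i)^2\delta_i^2,\qquad y=4\chi L^3/N .$$
Suppose collision batch $l$ raises no alarm. By Lemma 4.1 and (5), a relevant cell outside $\Lambda$ with $\hat w^{\pi_l}(i)\ge16\eta$ satisfies
$$|\delta_i|\le b_i+8\rho_i(n\hat w^{\pi_l}(i))\le9H^{1/4}b_i .$$
So every cell counted in $X(\pi_l)$ lies in $\Lambda$, and Lemma 4.2 gives $X(\pi_l)<ly$.

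The draws are independent. The probability that $X(\pi_l)<ly$ for all $l\le4DL$ is therefore at most
$$\exp\Big(-\sum_{l\le4DL}\Pr_\lambda(X\ge ly)\Big)=\exp\big(-\mathbb E_\lambda\min\{4DL,\lfloor X/y\rfloor\}\big).$$
Every atom of $\lambda$ has mass at least $1/(4D)$. So the last expectation is at least $L$ if some atom has $X\ge4DLy$, and otherwise it is at least $\mathbb E_\lambda X/y-1$. An alarm is thus raised w.h.p. unless $\mathbb E_\lambda X\le(L+1)y$.

In that remaining case let $\nu(i)=\mathbb E_\lambda\hat w^\pi(i)^2$. By construction, $\sum_i\hat w^\pi(i)^2/\nu(i)\le2D$ for every $\pi\in\Pi_j$. Also $\sum_{i\in I}\nu(i)\delta_i^2\le\mathbb E_\lambda X+D(16\eta H)^2$. Cauchy–Schwarz gives
$$\sum_{i\in I}\hat w^\pi(i)|\delta_i|\lesssim\sqrt{\chi DL^4/N}+DH\eta\lesssim\epsilon/\sqrt L.\qquad∎$$

### C.3 Spot Checks

A trajectory meets each pair $(t,s)$ at most once. The spot-check policies therefore satisfy
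$$\mathbb E\,w^{\pi_l}=w^{\pi_\mu}.\tag{11}$$

**Lemma 6 (Power of the Spot Checks).** *If $\hat\psi=\hat q+\hat{\mathbb V}/A$, then w.h.p. either an alarm is raised or $\mathcal E\lesssim\epsilon/\sqrt L$.*

*Proof.* Let $\pi$ attain $\mathcal E$. Let $I$ be the set of relevant cells with $\hat w^\pi(i)>0$ and
$$|\delta_i|>2b_i+10\rho_i\Big(\frac{N\mu(t,s)}{4L}\Big).$$
Both $\hat{\mathbb V}SA$ and $\hat{\mathbb V}SH$ are at most $D\hat\psi$. So by (7) and (8), the other relevant cells contribute $O(\epsilon/L)$.

For $i\in I$ define $m_i$ by $\rho_i(m_i)=|\delta_i|/10$. Then $1\le m_i\le N\mu(t,s)/(4L)$. Say that batch $l$ *reaches* $i=(t,s,a)$ if $(N/l)\,w^{\pi_l}(t,s)\ge m_i$. Say that it *hits* $i$ if in addition $\pi_l(t,s)=a$. By Lemma 4.1 a hit raises an alarm, because $b_i+4\rho_i(m_i)<|\delta_i|$.

The number $C_i$ of batches that reach $i$ is a sum of independent indicators. By (11) and (5),
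$$\mathbb EC_i=\mathbb E\Big\lfloor\frac{Nw^{\pi_1}(t,s)}{m_i}\Big\rfloor\ge\frac{N\mu(t,s)}{2m_i}-1 .$$
Since $N\mu(t,s)/m_i\ge4L$, a Chernoff bound gives $C_i\ge N\mu(t,s)/(4m_i)$ for all $i\in I$ w.h.p.

Now reveal the actions of all the $\pi_l$ one timestep at a time. Which batches reach a cell at time $t$ depends only on earlier timesteps. Because $\pi$ is deterministic, the cells of $I$ have distinct pairs $(t,s)$, so the action draws that decide hits are independent. The probability that all these bounds on $C_i$ hold and no hit occurs is therefore at most
$$\prod_{i\in I}\Big(1-\frac{\mu(i)}{\mu(t,s)}\Big)^{N\mu(t,s)/(4m_i)}\le\exp\Big(-\frac14\sum_{i\in I}\frac{N\mu(i)}{m_i}\Big).$$
So an alarm is raised w.h.p. unless $\sum_{i\in I}N\mu(i)/m_i\le L$.

In that remaining case, use $\hat w^\pi(i)\hat\sigma_i^2\le\hat q$, the first bound in (2) and Cauchy–Schwarz:
$$\sum_{i\in I}\hat w^\pi(i)|\delta_i|=10\sum_{i\in I}\hat w^\pi(i)\Big(\hat\sigma_i\sqrt{\frac L{m_i}}+\frac{HL}{m_i}\Big)\le10L\sqrt{\frac{3\hat qD}N}+\frac{30HDL^2}N\lesssim\frac\epsilon L.\qquad∎$$

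## D Regret Analysis

**Lemma 7 (Elimination).** *W.h.p. $|\hat v(\pi)-V_1^\pi(s_1)|\le\epsilon/8$ for all $\pi\in\Pi_j$. Consequently (3) holds for $j+1$.*

*Proof.* Put
$$\alpha_i=\theta_i-\underline V_t(s)=-\mathrm{gap}_i+\Delta_t(s)-p_i^\top\Delta_{t+1}.$$
Telescoping gives $V_1^\pi(s_1)=\underline V_1(s_1)+\sum_iw^\pi(i)\alpha_i$. Hence
$$V_1^\pi(s_1)-\hat v(\pi)=\sum_i\big(w^\pi(i)-\hat w^\pi(i)\big)\alpha_i+\sum_i\hat w^\pi(i)(\theta_i-\hat\theta_i).$$

By Lemma 3.3, $\sum_iw^\pi(i)\alpha_i^2\le3(H\,\mathrm{gap}(\pi)+2\eta)\lesssim H\epsilon$. Factor $w-\hat w=(\sqrt w-\sqrt{\hat w})(\sqrt w+\sqrt{\hat w})$ and use Lemma 3.2. The first sum is then $O(\sqrt{\eta H\epsilon}+H\eta)=O(\epsilon/\sqrt L)$.

In the second sum, the cells that are not relevant have total weight at most $48D\eta$ by (2), so they contribute $O(\epsilon/L)$. If there was no alarm, the relevant cells contribute $O(\epsilon/\sqrt L)$ by Lemma 5 or Lemma 6. After an alarm, (5), (F2) and (F3) give $|\theta_i-\hat\theta_i|\le\rho_i(N'\mu(i))$ on relevant cells, and (8) bounds their contribution by $O(\epsilon/L)$.

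For large $c_0$ the total error is at most $\epsilon/8$. So every policy with gap at most $\epsilon/2$ survives, and every survivor has gap at most $\epsilon$. ∎

**Proof of Theorem 1.**

*Surveys.* Policies in $\Pi_{j-1}$ have gap at most $4\epsilon$. By Lemma 3.1, each survey costs $\tilde O(H^9SD^2)=\tilde O(P)$.

*Steps 3 to 5.* Steps 3 and 4 use $O(NL)$ episodes. By (3), (6) and (11), each has expected gap $O(\epsilon)$ given the survey. These steps therefore cost $\tilde O(D\hat\psi/\epsilon)$. An alarm adds $\tilde O(D\hat{\mathbb V}/\epsilon)$.

If $\varphi\ge\mathbb Q^*$, Lemma 3.4 gives $\hat{\mathbb V}\lesssim H\varphi$, so both costs are $\tilde O(D^2H^2)\le\tilde O(P)$. Otherwise $\hat q\lesssim\mathbb Q^*$, $\hat{\mathbb V}\lesssim\mathbb V$ and $\hat\psi\lesssim\psi$. The phase passed Step 2, so
$$\frac{D\hat\psi}\epsilon\le\min\Big\{\sqrt{\hat qDK},\frac{\hat\psi DK}W\Big\}\lesssim\min\Big\{\sqrt{\mathbb Q^*SAT},\frac{\psi SAT}W\Big\},\qquad\frac{D\hat{\mathbb V}}\epsilon\lesssim\sqrt{\mathbb VSAT}.$$
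By Lemma 4.3, the alarm cost is not paid on stationary MDPs.

*Step 6.* In the final phase $|\hat v-v^*|\le\epsilon$. The stopping rule and Lemma 3.4 give $K\epsilon\lesssim W+\sqrt{\mathbb VDK}+\sqrt{D^2H\cdot K\epsilon}$, and so
$$K\epsilon\lesssim W+\sqrt{\mathbb VSAT}+D^2H.\tag{12}$$

Let $\mathcal R$ be the sum of the gaps of the policies played by EULER, and let $F=\sum_k(v^*-G_k)$ over the same episodes. Each $v^*-G_k$ is the sum of the cell gaps along the trajectory, which lies in $[0,H^2]$, plus a centered term. That term is $O(H^2)$ and has variance at most $3\mathbb V$ by Lemma 2. By (F3) and Freedman's inequality, w.h.p.
$$|F-\mathcal R|\le\mathcal R/4+\tilde O(\sqrt{\mathbb VK}+H^2).\tag{13}$$

The monitor in Step 6 ensures $F\le3K\epsilon+H$, and the fallback policy costs at most $2K\epsilon$. With (12) and (13), this proves the bound for general MDPs.

On a stationary MDP, the Fact in Section 2 gives $\mathcal R=\tilde O(\sqrt{\mathbb VSAK}+P)$. If the monitor fires then $F\ge K\epsilon$, so by (13) the fallback cost $2K\epsilon$ obeys the same bound. ∎

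## E Lower Bound

### E.1 Construction

Fix an integer $1\le m\le\min\{g^2/q,H/4\}$ and a number $0<\epsilon\le\sqrt q/(100H)$. Put
$$g_m=\sqrt{qm},\qquad r_0=\frac{g_m}{2H},\qquad\gamma=\frac{50\epsilon}{g_m}\le\frac12,\qquad\kappa=\frac{\gamma^2}m .$$

**The base MDP** is stationary and has deterministic rewards.

- In $s_1$, one action stays put. The others *enter* the root of a complete binary tree, which has between $S/8$ and $S/4$ leaves and is traversed deterministically.
- At a leaf, every action leads to an absorbing good state with probability $1/(2m)$ and to an absorbing bad state with probability $1/(2m)$. Otherwise the agent stays at the leaf.
- The reward is $2r_0$ in the good state, $0$ in the bad state, $r_0-\epsilon$ for entering, and $r_0$ everywhere else. Spare states copy the bad state.

A policy earns $g_m/2-\epsilon\Pr(\text{enter})$ in the base MDP. If $N_e$ is the number of episodes that enter, the regret is $\epsilon\,\mathbb E_0N_e$. By waiting in $s_1$, the agent can arrive at any leaf at any timestep in $[H/8,H/2]$. Choose at least $H/(8m)$ disjoint *windows* of $m$ consecutive timesteps in this range.

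**Perturbations.** A *site* consists of $h$ groups with $k$ options each. The options are disjoint sets of leaf cells. To perturb a site, each group independently picks a uniform option and a uniform sign $\xi$. In the cells of that option, the good and bad probabilities become $(1+\xi\gamma)/(2m)$ and $(1-\xi\gamma)/(2m)$.

We use three families of $J$ sites.

| Case | A site is | Groups and options | $m$ | $J\gtrsim$ | $z$ |
|---|---|---|---|---|---|
| (a) | a leaf and a window | $h=m$ timesteps, $k=A$ actions | largest allowed | $SH/m$ | $3$ |
| (b) | a leaf cell in a window | $h=k=1$ | $1$ | $SAH$ | $1$ |
| (c) | a leaf and an action | $h=k=1$, covering all timesteps | largest allowed | $SA$ | $m$ |

The *load* of a site is the largest number of samples drawn in any one of its groups. In the base MDP the expected loads sum to at most $z\,\mathbb E_0N_e$. In cases (b) and (c), this is because an entering episode spends at most $m$ steps at a leaf on average. In case (a), it survives a whole window with probability at most $1/e$, so it meets at most $3$ windows on average.

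All these MDPs lie in $\mathcal M(q,g)$. Indeed, returns are at most $g_m\le g$, and a leaf is left with probability $1/m$, so $\mathbb Q^*\le g_m^2/m=q$. In case (c) the perturbed MDPs are stationary.

**The hidden gain.** Each visit to a cell with $\xi=+1$ at time $t\le H/2$ adds $\gamma r_0(H-t)/m\ge\gamma g_m/(4m)$ to the expected return. Consider the policy that reaches the perturbed leaf at the start of the window (any window in case (c)). It plays the positively perturbed action when there is one, and an unperturbed action otherwise. It is still at the leaf at each step of the window with probability at least $1/e$.

With probability at least $1/2$, at least half of the signs are positive. This policy then gains at least $\gamma g_m/(8e)\ge2\epsilon$ and pays $\epsilon$ to enter. On that event, the cell gaps of any episode that stays in $s_1$ sum to at least $\epsilon$.

### E.2 Adaptive Sampling

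**Lemma 8 (Indistinguishability).** *Fix a site. Let $\Pr_0$ be the law of the interaction in the base MDP, and $\Pr_1$ its law when the site is randomly perturbed. Suppose $n\kappa\le\min\{1,k/\sqrt h\}/150$. Then every event $E$ on which the load is at most $n$ satisfies $\Pr_1(E)\ge0.89\,(\Pr_0(E)-0.02)$.*

*Proof.* Code a leaf transition as $o=+1$ (good), $-1$ (bad) or $0$ (stay). Under $\Pr_0$ it has mean zero and $\mathbb E(\gamma o)^2=\kappa$.

For an option $a$ of a group $f$, let $\ell_a^\pm=\prod(1\pm\gamma o)$ over the samples of that option, counting only the first $\lfloor n\rfloor$ samples of the group. Put
$$1+X_f=\frac1{2k}\sum_a(\ell_a^++\ell_a^-),\qquad\Phi_f=\sum_a(\ell_a^+-\ell_a^-)^2 .$$
On $E$, the likelihood ratio of $\Pr_1$ to $\Pr_0$ is $\prod_f(1+X_f)$.

Since $\ell_a^+\ell_a^-\le1$, a sample of option $a$ increases $\Phi_f$ in expectation by
$$\kappa(\ell_a^++\ell_a^-)^2\le\kappa(\Phi_f+4).$$
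By optional stopping, $\mathbb E_0\Phi_f\le4((1+\kappa)^n-1)\le8n\kappa$ at every stopping time.

The same sample changes $X_f$ by $\gamma o(\ell_a^+-\ell_a^-)/(2k)$. This change is centered and has conditional variance at most $\kappa\Phi_f/(4k^2)$. Summing over at most $n$ samples gives $\mathbb E_0X_f^2\le2(n\kappa/k)^2$.

No two of the martingales $X_f$ move at the same step, so they are orthogonal:
$$\mathbb E_0\Big(\sum_fX_f\Big)^2=\mathbb E_0\sum_fX_f^2\le2h(n\kappa/k)^2\le10^{-4}.$$
By Markov's inequality, with probability at least $0.98$ both $|\sum_fX_f|\le0.1$ and $\sum_fX_f^2\le0.01$. On that event, $\log(1+x)\ge x-x^2$ shows that $\prod_f(1+X_f)\ge e^{-0.11}>0.89$. ∎

### E.3 Proof of Theorem 2

Let $W'=W$ in cases (a) and (b), and $W'=B$ in case (c). Then $W'\ge B$, and $W'$ bounds the regret in every perturbed MDP. Take $\epsilon=100W'/K$, which is allowed by the assumption on $W$.

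In the base MDP, $\mathbb E_0N_e\le B/\epsilon\le K/100$. Some site has expected load at most $zB/(\epsilon J)$. Let $n=50zB/(\epsilon J)$, and let $E$ be the event that this site has load at most $n$ and $N_e\le K/2$. Markov's inequality gives $\Pr_0(E)\ge0.96$.

Suppose the hypothesis of Lemma 8 held. Then $\Pr_1(E)\ge0.83$. So with probability at least $0.33$, the event $E$ occurs and at least half of the signs are positive. The average regret over perturbations would be at least $0.33\,\epsilon K/2>W'$, a contradiction.

Hence $n\kappa\gtrsim\min\{1,k/\sqrt h\}$. Substituting $n$, $\kappa=2500\epsilon^2/(qm^2)$ and $\epsilon$ gives
$$BW'\gtrsim\frac{KJqm^2}z\min\Big\{1,\frac k{\sqrt h}\Big\}.$$
The largest allowed $m$ satisfies $qm\ge\mathbb V/8$. The three cases therefore yield
$$\text{(a)}\ \ BW\gtrsim SAT\min\Big\{\frac{\mathbb V}A,\sqrt{q\mathbb V}\Big\},\qquad\text{(b)}\ \ BW\gtrsim q\,SAT,\qquad\text{(c)}\ \ B^2\gtrsim\mathbb VSAK .$$
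By (1), cases (a) and (b) together give $BW\gtrsim\psi\,SAT$. Combining this with (c) proves the theorem. ∎
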